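\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}

\begin{document}

\begin{abstract}
Data-driven constructions of symbolic models search for an \emph{alternating bisimulation function} (ABF) in the span of basis functions that are fixed while the system is still unknown. We ask how many basis functions guarantee that an ABF of precision $\epsilon$ lies in this span. We consider all systems on an $n$-dimensional cube with $m$ inputs that are incrementally exponentially stable with overshoot $\chi$ and rate $\lambda$, with no further smoothness assumption. If $\chi\lambda<1$, one function suffices. If $\chi\lambda>1$, the answer is $\Theta(\epsilon^{-n})$ for uniform grids with mesh a small multiple of $\epsilon$, when every state must be related to its representative point. If the partition may be refined at will, the exponent is instead $d=\min\{n,\ln m/\ln(1/\lambda)\}$. For $m\ge2$, $O(\epsilon^{-d})$ functions then suffice and $\Omega(\epsilon^{-d}/\ln(1/\epsilon))$ are necessary, and for $m=1$ the answer is $\Theta(\ln(1/\epsilon))$. The lower bounds hold for arbitrary basis functions. All constants depend on $n,m,\chi,\lambda$.
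\end{abstract}

\title[Universal Templates for Bisimulation Functions]{The Size of Universal Templates for Bisimulation Functions of Unknown Incrementally Exponentially Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A symbolic model of a black-box system is easy to tabulate: one runs the system for one step from each grid point and rounds the result. The hard part is to certify that the table stays close to the system for all time. Lavaei and Frazzoli~\cite{LF22} do so by fitting an alternating bisimulation function (ABF) of the form $\sum_{j=1}^z\eta_jq_j(x,\hat x)$ to sampled data. The user selects the basis functions $q_j$, which we call the \emph{template}, before any data are collected.

This choice is made blindly. If the span contains no ABF for the system at hand, more data cannot help. If the span is large, one pays in the sample bound of~\cite{LF22}, which grows linearly with $z$. It is therefore natural to ask for the smallest template that works for every system compatible with given stability constants.

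{\bf State of the Art.} Incrementally stable systems admit approximately bisimilar symbolic models~\cite{PGT08,GPT10}. Converse theorems provide the underlying Lyapunov functions~\cite{Ang02}, but these depend on the system. Piecewise affine and polynomial Lyapunov functions are known to exist, under smoothness assumptions, once the mesh is fine enough or the degree is high enough~\cite{GH14,Pee09}. An ABF has $2n$ arguments, so a uniform mesh at resolution $\epsilon$ leads to about $\epsilon^{-2n}$ basis functions. We refer to~\cite{SAG26} for a survey of data-driven abstractions. We know of no earlier determination of the size that an ABF template must have.

{\bf Original Contributions.} We treat systems with $m$ inputs whose trajectories, under a common input sequence, approach each other like $\chi\lambda^k$. For $\chi\lambda>1$ we prove the following.
\begin{itemize}
\item On uniform grids with mesh a small multiple of $\epsilon$, the optimal size is $\Theta(\epsilon^{-n})$ if each state must be related to its representative point.
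\item On sufficiently fine partitions, the optimal size is $\epsilon^{-d}$ up to one logarithmic factor for $m\ge2$, where $d=\min\{n,\ln m/\ln(1/\lambda)\}$. It is $\Theta(\ln(1/\epsilon))$ for $m=1$. The number $d$ bounds the dimension of the attractor. A fixed \emph{linear} space can thus exploit a thin attractor without knowing where it lies.
\item For $m\ge2$, no template that depends only on $x-\hat x$ works for small $\epsilon$. On uniform grids, monomials need a degree that grows like a power of $1/\epsilon$.
\end{itemize}
We also show that the size stays bounded if $\chi\lambda<1$ or if a Lipschitz constant of the Jacobian is known. All proofs are in the Appendix.

{\bf Relevant Works.} The closest lower bounds are those of Ahmadi and Jungers~\cite{AJ16}. They show that stable switched linear systems admit no uniform bound on the degree, or the number of pieces, of a Lyapunov function. They consider particular templates and do not fix the stability constants, whereas we fix the constants and allow every template. The exponent $\ln m/\ln(1/\lambda)$ is familiar from symbolic models whose states are input sequences~\cite{LGG13,ZAG15}. There it counts the states of a model built for one system. Here it measures a function space that serves all systems at once.

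Our tools are classical. The constructions use the adapted metric of converse Lyapunov theory, a multiscale cover of the diagonal similar to well-separated pairs~\cite{CK95}, the neighborliness of the moment curve~\cite{Gal63}, and the width estimate of~\cite{GG84}. The last two are standard in sparse recovery. The lower bounds use B\'ar\'any's colorful Carath\'eodory theorem~\cite{Bar82} and Sauer's lemma~\cite{Sau72}.

\section{Discrete-Time Control Systems}

\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first unit vector, and $|w|$ for the length of a word $w$. The letters $c,C,\alpha,\epsilon_0$ denote positive constants that depend only on the parameters $n,m,\chi,\lambda$ introduced below. They may change from line to line.

\subsection{Incrementally Exponentially Stable Systems}
Fix $X=[-1,1]^n$ with $n\ge1$, an input set $U$ with $m\ge1$ elements, and numbers $\chi\ge1$ and $\lambda\in(0,1)$. A system $\Upsilon=(X,U,f)$, with $f:X\times U\to X$, evolves by $x(k+1)=f(x(k),\nu(k))$. We write $f_w(x)$ for the state reached from $x$ under the input word $w$.

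\begin{definition}
The class $\F$ consists of all $f$ such that
\begin{equation}\label{eq:class}
\|f_w(x)-f_w(y)\|\le\chi\lambda^{|w|}\|x-y\|\quad\text{for all }x,y\in X\text{ and all words }w.
\end{equation}
\end{definition}

The system is unknown except that $f\in\F$. In particular, $\chi\lambda$ is a Lipschitz constant for one step. We put
\[
D=\frac{\ln m}{\ln(1/\lambda)},\qquad d=\min\{n,D\},\qquad
\mathsf G(\epsilon)=\begin{cases}\epsilon^{-d},&m\ge2,\\ \ln(1/\epsilon),&m=1.\end{cases}
\]

\subsection{Symbolic Models}
Take a finite partition of $X$ and one representative point in each cell. Let $\hat X$ be the set of these points, let $\Q:X\to\hat X$ send each state to the representative of its cell, and let $\delta$ be the largest cell diameter. As in~\cite{LF22}, the symbolic model is $\hat\Upsilon=(\hat X,U,\hat f)$ with $\hat f(\hat x,\nu)=\Q(f(\hat x,\nu))$. The partition does not depend on $f$. We call it a \emph{uniform grid} if it is a product partition into congruent cubes represented by their centers.

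For a function $G$ of two states, we abbreviate $G(x,\hat x)$ to $G$ and $G(f(x,\nu),\hat f(\hat x,\nu))$ to $G^+$. Inequalities between such expressions are meant for all $x\in X$, $\hat x\in\hat X$ and $\nu\in U$.

\section{Alternating Bisimulation Functions and Templates}

\begin{definition}[\cite{LF22}]\label{def:abf}
A function $\V:X\times\hat X\to\R$ is an ABF for $f$ if there are $\sigma>0$, $\gamma\in(0,1)$ and $\rho\ge0$ such that
\begin{equation}\label{eq:abf}
\sigma\|x-\hat x\|^2\le\V,\qquad \V^+\le\max\{\gamma\V,\rho\}.
\end{equation}
It has \emph{precision} $\epsilon$ if $\rho\le\sigma\epsilon^2$.
\end{definition}

The set $\mathscr R=\{\V\le\rho\}$ is then forward invariant and contains only pairs at distance at most $\epsilon$, so it is an $\epsilon$-approximate alternating bisimulation relation. To use it from every initial state, one also wants $(x,\Q(x))\in\mathscr R$ for all $x\in X$. We call such an ABF \emph{total}. Totality is not required in~\cite{LF22}, so we treat both versions.

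\begin{definition}
A template $q=(q_1,\dots,q_z):X\times\hat X\to\R^z$ is \emph{$\epsilon$-universal} if for every $f\in\F$ there is $\eta\in\R^z$ such that $\eta^\top q$ is an ABF for $f$ of precision $\epsilon$. Let $Z_0(\epsilon,\Q)$ be the least size $z$ of such a template. Let $Z(\epsilon,\Q)$ be the least size when the ABF must also be total. Either number is $\infty$ if no template exists.
\end{definition}

Clearly $1\le Z_0\le Z$. The template may depend on $\epsilon$, $\Q$ and $\F$, and it need not be continuous. The numbers $\eta,\sigma,\gamma,\rho$ may depend on $f$.

\begin{problem}\label{prob}
Determine the growth of $Z(\epsilon,\Q)$ and $Z_0(\epsilon,\Q)$ as $\epsilon\to0$, both for uniform grids with $\delta$ proportional to $\epsilon$ and for the best partition.
\end{problem}

\section{Construction of Universal Templates}\label{sec:upper}

\begin{theorem}\label{thm:upper}
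For $\epsilon\le\epsilon_0$ and every partition, the following hold.
\begin{enumerate}
\item[(i)] If $\delta\le c\epsilon$, then $Z(\epsilon,\Q)\le C\epsilon^{-n}$ and $Z_0(\epsilon,\Q)\le C\,\mathsf G(\epsilon)$.
\item[(ii)] There is $\delta_0>0$, depending only on $\epsilon$ and $\F$, such that $Z(\epsilon,\Q)\le C\,\mathsf G(\epsilon)$ if $\delta\le\delta_0$.
\item[(iii)] If $\delta\le c\epsilon^{\alpha}$, then $Z(\epsilon,\Q)\le C\,\mathsf G(\epsilon)\ln(1/\epsilon)$.
\end{enumerate}
In each case the basis functions can be taken Lipschitz continuous.
\end{theorem}

The templates are built scale by scale. Put
\[
\omega=\sqrt{(1+\lambda)/2},\qquad r=\omega\epsilon/2,\qquad r_k=r\,\omega^{k-K},
\]
where $K$ is the least positive integer with $r\omega^{1-K}\ge2\chi\sqrt n$. Then $K\le C\ln(1/\epsilon)$ and $2\chi\sqrt n\le r_1\le C$. For $1\le k\le K$, let $\Lambda_k$ be the vertex set of the cubic mesh of $X\times X$ with side
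\[
2\big/\big\lceil 8\chi\sqrt n/((1-\omega)r_k)\big\rceil .
\]
This side is comparable to $r_k$. We identify a vector in $\R^{\Lambda_k}$ with its piecewise multilinear interpolant on $X\times X$.

We say that a subspace $E\subseteq\R^{\Lambda}$ \emph{$\Gamma$-separates} a set $S\subseteq\Lambda$ if some vector of $E$ vanishes on $S$ and takes values in $[1,\Gamma]$ on $\Lambda\setminus S$. At scale $k$, the template has to separate one small but unknown subset of $\Lambda_k$. The next lemma, a consequence of~\cite{Gal63,GG84}, shows that not knowing this subset costs little.

\begin{lemma}\label{lem:sep}
Let $|\Lambda|=N$ and let $s\ge1$ be an integer. There is a subspace of $\R^\Lambda$ that $\Gamma$-separates every set of at most $s$ points, with either
\begin{enumerate}
\item[(a)] dimension at most $2s+1$ and $\Gamma=N^{2s}$, or
\item[(b)] dimension at most $Cs\ln(eN)$ and $\Gamma=3$,
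\end{enumerate}
as one prefers.
\end{lemma}

\begin{remark}\label{rem:sop}
The template of size $C\epsilon^{-n}$ consists of the constant function and the hat functions of the vertices $(x,y)\in\Lambda_k$ with $\|x-y\|\le r_k$. Restrict the coefficients at scale $k$ to $[-r_k^2,0]$. Then every candidate has Lipschitz constant at most $C\sum_kr_k\le C$. By~\eqref{eq:V1}, for every $f\in\F$ some candidate satisfies
\[
\tfrac12\omega^2\|x-\hat x\|^2-\V\le-\tfrac12r^2,\qquad \V^+-\omega^2\V-2r^2\le-r^2 .
\]
The left-hand sides are the constraint functions of the robust program in~\cite{LF22}, and the scenario program is a relaxation of it. Hence the acceptance test of~\cite{LF22}, with threshold $r^2/2$, is passed on every data set. The template in (ii), in contrast, is badly conditioned, and its $\delta_0$ is very small.
\end{remark}

In two situations the size does not grow at all.

\begin{lemma}\label{lem:easy}
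{\rm(a)} If $\chi\lambda<1$ and $\delta\le(1-\chi\lambda)\epsilon/2$, then $Z(\epsilon,\Q)=1$.

{\rm(b)} Fix $H>0$ and restrict $\F$ to systems whose Jacobians $\partial_xf$ are $H$-Lipschitz. Then one finite template, depending only on $n,\chi,\lambda,H$, contains a total ABF of precision $C\delta$ for every such system and every partition.
\end{lemma}

\section{Lower Bounds for Universal Templates}

Once a single step may expand distances, the templates above are essentially the smallest possible.

\begin{theorem}\label{thm:lower}
Let $\chi\lambda>1$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] For every uniform grid, $Z(\epsilon,\Q)\ge c\,\epsilon^{-n}(\delta/\epsilon)^{\alpha}$.
\item[(ii)] If $m\ge2$, then $Z_0(\epsilon,\Q)\ge c\,\epsilon^{-d}/\ln(1/\epsilon)$ for every partition.
\item[(iii)] If $m=1$, then $Z_0(\epsilon,\Q)\ge c\ln(1/\epsilon)$ for every partition.
\end{enumerate}
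\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer Problem~\ref{prob} for $\chi\lambda>1$ as follows. On uniform grids with $\delta/\epsilon$ between two small positive constants, $Z=\Theta(\epsilon^{-n})$. Both $Z_0$ on these grids and $\min_\Q Z$ are of order $\ln(1/\epsilon)$ for $m=1$, and of order $\epsilon^{-d}$ up to one logarithmic factor for $m\ge2$. Part (i) also shows that, for total ABFs on uniform grids, an exponent below $n$ requires a polynomial refinement of the grid, as in Theorem~\ref{thm:upper}(iii).

The idea behind (ii) is to attach a pair of nearby states to each point of many periodic orbits. No function decreases at every step around an orbit. However, after choosing any one step on each orbit, we can find a system in $\F$ that forces a decrease at all the chosen steps. The following lemma provides these systems.

\begin{lemma}\label{lem:gadget}
Let $1\le a<\chi$. There is $B\ge3\chi$, depending only on $a$ and $\chi$, with the following property. Let $g:X\times U\to X$ be $\lambda$-Lipschitz in $x$. Let $\mathcal P_1\subseteq\mathcal P$ be finite sets such that the closed balls of radius $B\epsilon$ around the points of $\mathcal P$ are disjoint and lie in $X$. Suppose that $\hat p:=\Q(p)$ satisfies $\|\hat p-p\|\le\epsilon$ for all $p\in\mathcal P$.

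Then there is $f\in\F$ such that, whenever $p\in\mathcal P_1$, $p'\in\mathcal P\setminus\mathcal P_1$, $\nu\in U$ and an orthogonal matrix $R$ satisfy
\begin{equation}\label{eq:base}
g(p+v,\nu)=p'+\lambda Rv\quad\text{for }\|v\|\le2\chi\epsilon,
\end{equation}
one has $f(\hat p+v,\nu)=\hat p'+a\lambda Rv$ for $\|v\|\le2\epsilon$. In particular, $\hat f(\hat p,\nu)=\hat p'$.
\end{lemma}

For the customary templates, the same argument gives more.

\begin{corollary}\label{cor:poly}
Let $\chi\lambda>1$, $m\ge2$ and $\epsilon\le\epsilon_0$. No template that depends only on $x-\hat x$ is $\epsilon$-universal. On a uniform grid, an $\epsilon$-universal template of polynomials in $(x,\hat x)$ has degree at least $c\,\epsilon^{-\min\{1,D\}}/\ln(1/\epsilon)$.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:lower}(i) uses linearity only to bound the VC dimension of the family of sublevel sets. The same lower bound therefore holds for this VC dimension when the ABF is parameterized nonlinearly, for example by a neural network.
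\end{remark}

\section{Case Studies}

{\bf DC Motor.} The motor studied in~\cite{LF22} is affine, with linear part
\[
\begin{pmatrix}0&-0.01\\0.01&0.1\end{pmatrix}
\]
of norm less than $0.11$. It satisfies~\eqref{eq:class} with $\chi=1$ and $\lambda=0.11$. By Lemma~\ref{lem:easy}(a), whose proof does not depend on the state set, the single function $\|x-\hat x\|^2$ is a total ABF of precision $0.12$ for $\delta=0.05$. A very small template is thus adequate for this example.

{\bf Two Inputs with Overshoot.} Let $m=2$, $\lambda=1/2$ and $\chi=4$, so that $d=1$ in every dimension. Table~\ref{tab} lists the resulting sizes on uniform grids. The second row follows from Corollary~\ref{cor:poly}, since there are $\binom{k+2n}{2n}$ monomials of degree at most $k$. The exponent in the last row does not depend on $n$, although the constants do.

\begin{table}[h]
\begin{tabular}{ll}
\toprule
Template & Size needed for a total ABF\\
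\midrule
Functions of $x-\hat x$ & no size suffices\\
All monomials up to some degree & at least $c\,(\epsilon\ln(1/\epsilon))^{-2n}$\\
Optimal, $\delta$ a small multiple of $\epsilon$ & $\Theta(\epsilon^{-n})$\\
Optimal, $\delta$ sufficiently small & between $c\,\epsilon^{-1}/\ln(1/\epsilon)$ and $C\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Universal templates for $m=2$, $\lambda=1/2$, $\chi=4$.}\label{tab}
\end{table}

\section{Conclusion}

We studied how many basis functions an ABF template needs when only the constants of incremental exponential stability are known. For $\chi\lambda>1$ and total ABFs, the exponent of $1/\epsilon$ is $n$ on the usual grids and $\min\{n,\ln m/\ln(1/\lambda)\}$ on sufficiently fine ones. We have not closed the logarithmic gap in the second case for $m\ge2$, and we have no lower bound for the borderline $\chi\lambda=1$.

\section{Appendix}

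{\bf Proof of Lemma~\ref{lem:sep}.} Identify $\Lambda$ with $\{1,\dots,N\}$, and let $|S|\le s$.

(a) Take the polynomials of degree at most $2s$. The polynomial $\prod_{i\in S}(t-i)^2$ vanishes on $S$ and lies in $[1,N^{2s}]$ on the rest of $\Lambda$.

(b) The theorem of~\cite{GG84} states the following, with an absolute constant $C_0$. For $1\le j\le N$ there is a subspace $E_0\subseteq\R^N$ of dimension at most $j$ such that every $y\in\R^N$ is within $C_0\sqrt{\ln(eN/j)/j}\,\|y\|$ of $E_0$ in the maximum norm. Take $j=\lceil9C_0^2s\ln(eN)\rceil$, or $E_0=\R^N$ if this exceeds $N$. A vector $y$ supported on $S$ has $\|y\|\le\sqrt s\,\|y\|_\infty$, so it is within $\|y\|_\infty/3$ of $E_0$.

Start from $y_0=\mathbf 1_S$. Choose $u_i\in E_0$ with $\|y_i-u_i\|_\infty\le\|y_i\|_\infty/3$, and put $y_{i+1}=(y_i-u_i)\mathbf 1_S$. Then $\|y_i\|_\infty\le3^{-i}$. The vector $u=\sum_iu_i\in E_0$ equals $1$ on $S$, and $|u|\le\sum_{i\ge0}3^{-i-1}=1/2$ elsewhere. So $2(\mathbf 1-u)$ vanishes on $S$ and lies in $[1,3]$ elsewhere, and $E_0+\R\mathbf 1$ is the required space. $\hfill\blacksquare$

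\medskip
{\bf Proof of Theorem~\ref{thm:upper}.} Throughout, we assume $\chi\delta\le(1-\lambda)r/2$. Let $f\in\F$.

\emph{Step 1: a gauge that depends on $f$.} The function
\[
\Delta(x,y)=\sup_w\lambda^{-|w|}\|f_w(x)-f_w(y)\|,
\]
where the empty word is allowed, is a metric with $\|x-y\|\le\Delta(x,y)\le\chi\|x-y\|$. Every map $f(\cdot,\nu)$ is $\lambda$-Lipschitz for $\Delta$. Let $A\subseteq X$ be nonempty, compact and invariant under all these maps, and put
\[
W(x,y)=\max\{\Delta(x,y),\Delta(x,A)\}.
\]
Then $\|x-y\|\le W(x,y)\le r_1$ and $W^+\le\lambda W+\chi\delta$. Moreover, $W$ is $\chi$-Lipschitz in each argument, so it varies by at most $(r_k-r_{k+1})/2$ on each cell of the $k$th mesh. Define
\[
S_k=\{\xi\in\Lambda_k:\ W(\xi)\le(r_k+r_{k+1})/2\}.
\]

\emph{Step 2: spaces that do not depend on $f$.} We choose subspaces $E_k\subseteq\R^{\Lambda_k}$ and a number $\Gamma\ge1$, all independent of $f$, such that $E_k$ $\Gamma$-separates $S_k$. There are two options.

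In the \emph{dense} option, $A=X$. The set $S_k$ lies among the at most $Cr_k^{-n}$ vertices $(x,y)$ with $\|x-y\|\le r_k$. The constant function and the hat functions of these vertices span a space $E_k$ that $1$-separates $S_k$. Here $\sum_k\dim E_k\le C\epsilon^{-n}$.

In the \emph{sparse} option, $A=\bigcap_j\bigcup_{|w|=j}f_w(X)$. This is a decreasing intersection of nonempty compact sets, and it is invariant. For each $j\ge0$ it is covered by $m^j$ sets of diameter at most $2\sqrt n\chi\lambda^j$. Hence it is covered by $Cr_k^{-D}$ balls of radius $r_k$, and also by $Cr_k^{-n}$ such balls. If $(x,y)\in S_k$, then $x$ is within $r_k$ of $A$ and $y$ is within $r_k$ of $x$. Thus $|S_k|\le Cr_k^{-d}$. Lemma~\ref{lem:sep}(a) gives $\sum_k\dim E_k\le C\,\mathsf G(\epsilon)$, with $\Gamma$ depending only on $\epsilon$ and $\F$. Since $|\Lambda_k|\le C\epsilon^{-2n}$, Lemma~\ref{lem:sep}(b) gives $\sum_k\dim E_k\le C\,\mathsf G(\epsilon)\ln(1/\epsilon)$ with $\Gamma=3$.

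\emph{Step 3: a decreasing function in the span.} Let $\pi_k\in E_k$ separate $S_k$, and put $\pi_0=0$. Multilinear interpolation averages the values at the vertices of a cell. Therefore, for $0\le k\le K$,
\begin{equation}\label{eq:pi}
0\le\pi_k\le\Gamma,\qquad \pi_k=0\ \text{ where }W\le r_{k+1},\qquad \pi_k\ge1\ \text{ where }W>r_k .
\end{equation}
We claim that $\pi_k^+\le\Gamma\pi_{k-1}$ for $1\le k\le K$. This is clear where $\pi_{k-1}\ge1$. Elsewhere $W\le r_{k-1}$, so
\[
W^+\le\lambda r_{k-1}+\tfrac12(1-\lambda)r\le\omega^2r_{k-1}=r_{k+1},
\]
and $\pi_k^+=0$. For $\theta\in(0,1)$, it follows that
\begin{equation}\label{eq:Pi}
\Pi:=\sum_{k=1}^K\theta^{k-K}\pi_k\quad\text{satisfies}\quad \Pi^+\le\Gamma\theta\,\Pi .
\end{equation}

\emph{Step 4: proof of (i).} Take $\theta=\omega^2/\Gamma$ and $\V=r^2(1+\Pi)$, which lies in the span of the constant function and the spaces $E_k$. If $W\le r$, then $\V\ge W^2$. Otherwise $r_k<W\le r_{k-1}$ for some $k\le K$, and $\V\ge r^2\theta^{k-K}\ge r_k^2\ge\omega^2W^2$. Together with~\eqref{eq:Pi}, this gives
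\begin{equation}\label{eq:V1}
\V\ge\max\{r^2,\omega^2\|x-\hat x\|^2\},\qquad \V^+\le\omega^2\V+(1-\omega^2)r^2 .
\end{equation}
Distinguishing $\V\le2r^2$ from $\V>2r^2$, we obtain~\eqref{eq:abf} with $\sigma=\omega^2$, $\gamma=(1+\omega^2)/2$ and $\rho=2r^2\le\sigma\epsilon^2$. The sparse option now gives the bound on $Z_0$. In the dense option, $W(x,\Q(x))\le\chi\delta\le r_{K+1}$, so $\V(x,\Q(x))=r^2$ and $\V$ is total. This gives the bound on $Z$.

\emph{Step 5: proof of (ii) and (iii).} Use the sparse option with $\theta=1/(16\Gamma\chi^2)$, and assume also that $\delta\le r\theta^{K/2}$. For $\Gamma=3$ this follows from a condition $\delta\le c\epsilon^\alpha$, because $K\le C\ln(1/\epsilon)$. Since $\Pi\le2\Gamma\theta^{1-K}\le\theta^{-K}$, we have $\delta^2(1+\Pi)\le2r^2$.

Write $t=\|x-\hat x\|$ and put $\V=t^2(1+\Pi)$. The template is obtained by multiplying the previous basis functions by $t^2$. We have $\V\ge t^2$ and $\V(x,\Q(x))\le2r^2$. If $\Pi^+<1$, then $\pi_K^+<1$, so $t^+\le W^+\le r$ by~\eqref{eq:pi}, and $\V^+\le2r^2$. If $\Pi^+\ge1$, then $t^+\le\chi(t+\delta)$ and~\eqref{eq:Pi} give
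\[
\V^+\le2\Pi^+(t^+)^2\le\tfrac14\Pi\,(t^2+\delta^2)\le\tfrac14(\V+2r^2)\le\max\{\V/2,r^2\}.
\]
Thus $\V$ is a total ABF with $\sigma=1$, $\gamma=1/2$ and $\rho=2r^2\le\epsilon^2$. The two parts of Lemma~\ref{lem:sep} give (ii) and (iii). $\hfill\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:easy}.} For $t,b\ge0$ and $0\le\kappa<1$,
\begin{equation}\label{eq:max}
\kappa t+b\le\max\Big\{\frac{1+\kappa}2\,t,\ \frac{2b}{1-\kappa}\Big\}.
\end{equation}

(a) Take $\V=\|x-\hat x\|^2$, and apply~\eqref{eq:max} to $\sqrt{\V^+}\le\chi\lambda\sqrt\V+\delta$. Totality holds because $\V(x,\Q(x))\le\delta^2$.

(b) Choose $T\ge1$ with $\chi\lambda^T\le\omega^T$. The metric $\Delta_T(x,y)=\max_{|w|<T}\omega^{-|w|}\|f_w(x)-f_w(y)\|$ lies between $\|x-y\|$ and $\chi\|x-y\|$, and each step contracts it by $\omega$. For $x\ne y$ and $u=(x-y)/\|x-y\|$, we have $\Delta_T(x,y)^2=\|x-y\|^2G_f(x,y,u)$, where
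\[
G_f(x,y,u)=\max_{|w|<T}\omega^{-2|w|}\Big\|\int_0^1\partial_xf_w\big(y+s(x-y)\big)u\,ds\Big\|^2 .
\]
The functions $G_f$ have a common Lipschitz constant on $[-1,1]^{3n}$, depending only on $n,\chi,\lambda,H$, and $G_f\ge1$ when $\|u\|=1$. Interpolate on one fixed fine mesh and add a small constant. This gives $\tilde G_f$, in a fixed finite-dimensional space, with $G_f\le\tilde G_f\le G_f/\omega$ when $\|u\|=1$.

Put $\V(x,y)=\|x-y\|^2\tilde G_f(x,y,u)$, with $\V=0$ on the diagonal. Then $\Delta_T\le\sqrt\V\le\Delta_T/\sqrt\omega$. With $b=\chi\delta/\sqrt\omega$, we get $\sqrt{\V^+}\le\sqrt\omega\sqrt\V+b$ and $\V(x,\Q(x))\le b^2$. Now apply~\eqref{eq:max}. $\hfill\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:gadget}.} The \emph{radial map} about $p$ with profile $\varphi$ sends $p+v$ to $p+\varphi(\|v\|)v/\|v\|$. Suppose that $\varphi(0)=0$ and that $\varphi$ is continuous and piecewise linear with slopes in $[0,\beta]$. Then the radial map is $\beta$-Lipschitz, because its radial and tangential derivatives are $\varphi'(t)$ and $\varphi(t)/t$.

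Let $\kappa=(\chi/a)^{1/3}>1$. Let $\psi$ equal $1$ on $[0,3\chi\epsilon]$, then decrease with slope $-(1-1/\kappa)/\epsilon$ until it reaches $0$, and vanish afterwards. Let $\varphi$ have slope $a$ on $[0,2\chi\epsilon]$, then slope $1/\kappa$ until it meets the identity, and equal the identity afterwards. Choose $B$ so that $\psi(t)=0$ and $\varphi(t)=t$ for $t\ge B\epsilon$.

Put
\[
h_1(x)=x+\sum_{p\in\mathcal P}\psi(\|x-p\|)(p-\hat p).
\]
The sum is $(1-1/\kappa)$-Lipschitz. Hence $h_1$ is a bijection of $\R^n$, and both $h_1$ and $h_1^{-1}$ are $\kappa$-Lipschitz. Let $h_2$ be the radial map with profile $\varphi$ on the ball around each $p\in\mathcal P_1$, and the identity elsewhere. Then $h_2$ is $a$-Lipschitz and $h_2^{-1}$ is $\kappa$-Lipschitz. Both maps fix every point outside the balls, so $h=h_2\circ h_1$ is a bijection of $X$. The Lipschitz constants of $h$ and $h^{-1}$ have product at most $a\kappa^3=\chi$.

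Define $f(x,\nu)=h^{-1}(g(h(x),\nu))$. Then $f_w=h^{-1}\circ g_w\circ h$, so $f\in\F$. For $\|v\|\le2\chi\epsilon$ we have $h(\hat p+v)=p+av$ if $p\in\mathcal P_1$, and $h(\hat p'+v)=p'+v$ if $p'\in\mathcal P\setminus\mathcal P_1$. Combining these identities with~\eqref{eq:base} proves the claim. $\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:lower}.} Let $q$ be an $\epsilon$-universal template of size $z$. For $y\in X$, the constant map $f\equiv y$ belongs to $\F$ and fixes the pair $(y,\Q(y))$. By~\eqref{eq:abf}, this pair lies in $\mathscr R$. Hence
\[
\|\Q(y)-y\|\le\epsilon\quad\text{for all }y\in X,
\]
as Lemma~\ref{lem:gadget} requires. We also note that an ABF of precision $\epsilon$ satisfies
\begin{equation}\label{eq:strict}
\V^+<\V\quad\text{whenever}\quad\|f(x,\nu)-\hat f(\hat x,\nu)\|>\epsilon,
\end{equation}
because then $\rho<\V^+\le\gamma\V$.

\emph{Part (i).} Suppose that the grid is uniform and that the template provides total ABFs. The preceding observation gives $\delta\le2\epsilon$. Fix $a\in(1/\lambda,\chi)$ and put $b=a\lambda>1$. Let $T\ge2$ be the least integer with $2\epsilon b^{-T}<\delta/(2\sqrt n)$. We show that
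\begin{equation}\label{eq:goal}
z\ge c\,(\lambda^T/\epsilon)^n\,T^{-3}.
\end{equation}
This implies (i), since $T\le C+\ln(2\epsilon/\delta)/\ln b$. As $z\ge1$, we may assume that $\epsilon\lambda^{-T}$ is smaller than a suitable constant.

Choose $M\ge c(\lambda^T/\epsilon)^n$ points $p_1,\dots,p_M$ in the shell $\sqrt\lambda/2\le\|p\|\le1/2$, at mutual distances at least $3B\epsilon\lambda^{-T}$. Let $\mathcal P=\{\lambda^ip_j:0\le i\le T,\ 1\le j\le M\}$. Points with different $i$ have norms that differ by at least $\lambda^T(\sqrt\lambda-\lambda)/2\ge3B\epsilon$. So the balls in Lemma~\ref{lem:gadget} are disjoint and lie in $X$. Consider the $M(T+1)$ pairs
\[
\zeta_{j,i}=\big(\Q(\lambda^ip_j)+2\epsilon b^{\,i-T}e_1,\ \Q(\lambda^ip_j)\big).
\]

A \emph{selection} is a vector $(i_1,\dots,i_M)\in\{0,\dots,T-1\}^M$. Given one, apply Lemma~\ref{lem:gadget} with $g(x,\nu)=\lambda x$ and $\mathcal P_1=\{\lambda^{i_j}p_j:1\le j\le M\}$. The resulting system and its symbolic model move $\zeta_{j,i_j}$ to $\zeta_{j,i_j+1}$ for every $j$. Fix a total ABF of precision $\epsilon$ for this system in the span of $q$, and let $\mathscr R$ be its relation.

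The two entries of $\zeta_{j,0}$ lie in the same cell, so $\zeta_{j,0}\in\mathscr R$. Those of $\zeta_{j,T}$ are at distance $2\epsilon$, so $\zeta_{j,T}\notin\mathscr R$. Hence for each $j$ there is an index $i$ with $\zeta_{j,i}\in\mathscr R$ and $\zeta_{j,i+1}\notin\mathscr R$. Invariance of $\mathscr R$ gives $i_j\ne i$. A given trace of $\mathscr R$ on the pairs $\zeta_{j,i}$ therefore serves at most $(T-1)^M$ of the $T^M$ selections. So at least $e^{M/T}$ different traces occur.

The sets $\{\eta^\top q\le\rho\}$ have VC dimension at most $z+1$. If $z+1\ge M(T+1)$, then~\eqref{eq:goal} holds. Otherwise, Sauer's lemma bounds the number of traces by $(eM(T+1)/(z+1))^{z+1}$. Using $\ln y\le\sqrt y$, we get
\[
\frac MT\le(z+1)\ln\frac{eM(T+1)}{z+1}\le\sqrt{e(z+1)M(T+1)} .
\]
Thus $2z\ge z+1\ge M/(eT^2(T+1))$, which proves~\eqref{eq:goal}.

\emph{Part (ii).} We first construct many separated periodic orbits. For use in Corollary~\ref{cor:poly}, we place them in the span of the first $l$ coordinates, where $1\le l\le n$. Identify $U$ with $\{0,\dots,m-1\}$, and put
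\[
\mu=\min\{\lambda,m^{-1/l}\},\qquad \beta=\mu^l\le1/m,\qquad \tau=(1-\lambda)/(2m).
\]
Let $R$ permute the first $l$ unit vectors cyclically and fix the others. The map $g_0(x,\nu)=\mu Rx+\tau\nu e_1$ sends $X$ into $X$. For a multiple $L$ of $l$ and a word $u=(u_0,\dots,u_{L-1})$, define
\[
p(u)=\tau\sum_{j\ge0}\mu^j\,u_{j\bmod L}\,R^je_1 .
\]
Then $\|p(u)\|\le1/2$ and $g_0(p(u),u_{L-1})=p(u_{L-1},u_0,\dots,u_{L-2})$.

For $0\le i<l$, the coordinate of $p(u)$ along $R^ie_1$ equals
\[
\frac{\tau\mu^i}{1-\mu^L}\sum_{0\le j<L/l}\beta^ju_{i+jl}.
\]
If two digit strings in this sum first differ at position $j$, then the two sums differ by at least
\[
\beta^j-(m-1)\sum_{j<j'<L/l}\beta^{j'}\ \ge\ \beta^{L/l-1},
\]
because $(m-1)\beta^{j'}\le\beta^{j'-1}-\beta^{j'}$. So $\mathcal P=\{p(u):u\in U^L\}$ consists of $m^L$ points at mutual distances at least $\tau\mu^L$.

Take $B$ from Lemma~\ref{lem:gadget} for $a=1/\lambda<\chi$. Let $L$ be the largest multiple of $l$ with $\tau\mu^L\ge3B\epsilon\lambda/\mu$. The cyclic shift of words splits $\mathcal P$ into $m$ fixed points and $M$ cycles with lengths between $2$ and $L$. For $\epsilon\le\epsilon_0$,
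\begin{equation}\label{eq:M}
M\ge\frac{m^L-m}{L}\ge\frac{c\,\epsilon^{-\min\{l,D\}}}{\ln(1/\epsilon)} .
\end{equation}

Next we raise the local rate from $\mu$ to $\lambda$. Put $t_0=2\chi\epsilon\lambda/\mu$. The balls of radius $t_0$ around the points of $\mathcal P$ are disjoint and lie in $X$. Let $h_0$ act on each of them as the radial map with profile $\min\{\lambda t/\mu,t_0\}$, and as the identity elsewhere. Then $g(x,\nu)=g_0(h_0(x),\nu)$ is $\lambda$-Lipschitz, and it satisfies~\eqref{eq:base} along every edge $p\to p'$ of the cycles.

Let $v=2\epsilon(1,\dots,1)/\sqrt n$, so that $Rv=v$ and $\|v\|=2\epsilon$. Put $\Phi(p)=q(\hat p+v,\hat p)\in\R^z$. We claim that
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{\Phi(p)-\Phi(p'):\ p\to p'\text{ is an edge}\}\ge M .
\end{equation}
With $l=n$, this and~\eqref{eq:M} prove (ii).

Suppose that the dimension is $k<M$. The differences along one cycle sum to zero, so their convex hull contains the origin. The colorful Carath\'eodory theorem~\cite{Bar82} states that if each of $k+1$ finite subsets of $\R^k$ has the origin in its convex hull, then one can pick a point from each so that the origin is in the convex hull of the picked points. We therefore obtain one edge from each of $k+1$ cycles such that the origin is a convex combination of the corresponding differences.

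Let $\mathcal P_1$ be the set of tails of these edges. Their heads are not in $\mathcal P_1$, since the cycles are disjoint and have length at least two. As $a\lambda=1$, Lemma~\ref{lem:gadget} gives a system $f\in\F$ that moves $(\hat p+v,\hat p)$ to $(\hat p'+v,\hat p')$ along every chosen edge. Let $\eta^\top q$ be an ABF of precision $\epsilon$ for $f$. By~\eqref{eq:strict}, $\eta^\top(\Phi(p)-\Phi(p'))>0$ for every chosen edge. This is impossible, since a convex combination of these differences vanishes. Hence~\eqref{eq:rank} holds.

\emph{Part (iii).} Let $\hat p=\Q(0)$. For $\epsilon\le\epsilon_0$, the map $g(x)=\hat p-\lambda(x-\hat p)$ sends $X$ into $X$. Fix $a\in(1/\lambda,\chi)$. For $t>0$, let $\psi_t$ be the tent function on $\R$ with peak value $(1/\lambda-1)t$ at $t$, left slope $a-1$ and right slope $a/\chi-1$. Since $a>1/\lambda$, its support lies in $(t/B_1,B_1t)$ for a constant $B_1>1$. Put $t_j=2\epsilon B_1^{2j}$ for $1\le j\le J$, where $J\ge c\ln(1/\epsilon)$ is the largest integer with $B_1t_J\le1/2$. The tents $\psi_{t_j}$ have disjoint supports.

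Given signs $s_1,\dots,s_J\in\{-1,1\}$, define
\[
h(\hat p+y)=\hat p+y+e_1\sum_{j=1}^Js_j\,\psi_{t_j}(s_jy_1).
\]
This map changes only the first coordinate, with slopes in $[a/\chi,a]$, and it is a bijection of $X$. So $f=h^{-1}\circ g\circ h$ belongs to $\F$. The map $h$ fixes $\hat p$ and $\hat p-s_jt_je_1$, and it sends $\hat p+s_jt_je_1$ to $\hat p+s_jt_je_1/\lambda$. Hence $f(\hat p)=\hat p$ and $f(\hat p+s_jt_je_1)=\hat p-s_jt_je_1$.

Put $\Phi_j=q(\hat p+t_je_1,\hat p)-q(\hat p-t_je_1,\hat p)$. By~\eqref{eq:strict}, some $\eta$ satisfies $s_j\eta^\top\Phi_j>0$ for all $j$. The signs were arbitrary, so $\Phi_1,\dots,\Phi_J$ are linearly independent, and $z\ge J$. $\hfill\blacksquare$

\medskip
{\bf Proof of Corollary~\ref{cor:poly}.} If $q$ depends only on $x-\hat x$, then $\Phi$ is constant on $\mathcal P$, which contradicts~\eqref{eq:rank}.

For the second claim, take $l=1$. Then $\mathcal P$ lies on the first coordinate axis. On a uniform grid, the points $\hat p$ lie on one line parallel to this axis. If $q$ has degree at most $k$, then $\Phi(p)$ is a vector polynomial of degree at most $k$ in the first coordinate of $\hat p$. The differences in~\eqref{eq:rank} therefore span at most $k$ dimensions. So $k\ge M$, and~\eqref{eq:M} gives the bound. $\hfill\blacksquare$

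\end{document}
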